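\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,setspace,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{A Short Proof for Synthetic Control Inference\\ under Staggered Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Cao, Lu, and Wu show that an end-of-sample test for synthetic controls with staggered adoption has asymptotically correct size. They assume a fixed number of units and post-treatment periods, an invertibility condition, stationary ergodic prediction errors, uniformly consistent fitted values, and a null distribution that is continuous and increasing at the relevant quantile. This paper proves their theorem in about a page under the same assumptions. The proof controls the estimation error at one least favorable date and then traps the critical value between two constants. It uses no smoothing and no moment bounds, so their second-moment assumption can be dropped.
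\end{abstract}

\section{Introduction}

When countries or states adopt a policy one after another, the best controls for a treated unit are often treated themselves at some other date. \citet{CLW}, hereafter CLW, develop a synthetic control method that keeps these units in the donor pool. To test a hypothesis about the treatment effects, they recompute their statistic on every pre-treatment window and take a quantile of these placebo values as the critical value. Their main theorem says that the null rejection probability tends to the nominal level as the pre-treatment sample grows, under Assumptions \ref{a1}--\ref{a3} below.

The difficulty is that every placebo value depends on estimated weights, so the ergodic theorem does not apply to the placebo sequence. CLW handle this by smoothing its empirical distribution function. That calls for explicit bounds on the estimation error in a quadratic form, the expectations of those bounds, and a bandwidth tuned to them.

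This paper gives a proof without these devices. Fix a threshold and count the windows in which estimation error moves the statistic across it. The expected fraction of such windows is at most the crossing probability of the worst window. The worst window is \emph{not random}, so by stationarity its prediction errors have a fixed distribution, and the usual $o_p$ rules show that its crossing probability vanishes unless the threshold is an atom. This one observation handles both the test statistic and the critical value. Apart from elementary probability, the only input is the ergodic theorem for indicator variables.

Two lines of earlier work are relevant. The first concerns end-of-sample instability tests, which were introduced by \citet{Andrews2003}, extended to cointegrated data by \citet{AK2006}, and developed for synthetic controls by \citet{CaoDowd}. The smoothing proof in CLW is adapted from \citet{AK2006}.

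The second concerns conformal and resampling inference. The closest argument is that of \citet[Theorem 2]{CWZ2018}; see also \citet{CWZ2021}. They too compare feasible and infeasible indicators without smoothing, and the elementary inequality for indicators used below appears in their proof. They obtain finite-sample bounds, but require a bounded density, a small mean squared estimation error, and uniform convergence of the infeasible empirical distribution. \citet{dC2026} has a very short proof for a related test with no estimated parameters and an everywhere continuous distribution. Neither result covers the theorem of CLW, which has estimated parameters and assumes continuity at one point only. The remaining ideas also have precedents. Comparing feasible and infeasible empirical distributions at continuity points is standard in subsampling \citep{PR1994}. Reducing a claim about a random distribution to an ordinary Slutsky argument is in the spirit of \citet[Theorem 5.2]{CR2013}. Trapping a quantile between two constants is a textbook step \citep[Lemma 11.2.1]{LR2005}. The contribution here is to combine these ideas, through the worst window, into a short proof of the full theorem.

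Section 2 sets out the model and the results, and Section 3 concludes. Appendix \ref{proofs} contains the proofs. Appendix \ref{example}, which the proofs do not use, illustrates the role of the quantile condition.

\section{Synthetic Control Methods under Staggered Adoption}

The model, the procedure, and the assumptions in this section are those of CLW, written in stacked notation. Assumptions and theorems carry the same numbers as theirs. Below, $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$ denote the Euclidean and Frobenius norms, and $(v_s)_{s=1}^S$ is the column vector that stacks $v_1,\dots,v_S$.

\subsection{A potential outcome model}

There are $N$ units, observed in periods $1,\dots,T+S$. Let $Y_t=(y_{1,t},\dots,y_{N,t})'$ collect the observed outcomes and $Y_t(0)$ the untreated potential outcomes. Adoption takes place in the last $S$ periods, and $\tau\in\mathbb{R}^K$ lists the effects in the $K$ treated unit-period cells. Thus
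\[
Y_t=Y_t(0)\quad (t\le T),\qquad Y_{T+s}=Y_{T+s}(0)+A_s\tau\quad (s=1,\dots,S),
\]
where the known $N\times K$ matrix $A_s$ assigns the effects of period $T+s$ to the units. The target is $\gamma=L\tau$ for a fixed matrix $L$, for instance an event-time average effect on the treated. All limits are taken as $T\to\infty$, with $N$, $S$, and $A_1,\dots,A_S$ fixed.

\subsection{The invertibility assumption}

For each unit $i$, let $(\widehat a_i,\widehat b_i)$ minimize $\sum_{t=1}^T(y_{i,t}-c-Y_t'w)^2$ over intercepts $c$ and nonnegative weight vectors $w$ that sum to one and have $w_i=0$. Put $\widehat a=(\widehat a_1,\dots,\widehat a_N)'$, $\widehat B=(\widehat b_1,\dots,\widehat b_N)'$, and $\widehat\theta=(\widehat a,\widehat B)$. Let $\theta_0=(a,B)$ be the nonrandom probability limit of $\widehat\theta$. The prediction errors and their windows are
\[
u_t=(I-B)Y_t(0)-a,\qquad U_t=(u_{t+s})_{s=1}^S .
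\]
Write $M=(I-B)'(I-B)$.

\begin{assumption}\label{a1}
The matrix $\sum_{s=1}^S A_s'MA_s$ is nonsingular.
\end{assumption}

Define the $K\times NS$ matrix
\begin{equation}\label{W}
W=\Big(\sum_{s=1}^S A_s'MA_s\Big)^{-1}\big[A_1'(I-B)',\dots,A_S'(I-B)'\big],
\end{equation}
and let $\widehat W$ be the same expression with $\widehat B$ in place of $B$, also inside $M$. If that inverse does not exist, set $\widehat W=0$. This event will have vanishing probability, so the convention does not affect the results.

\subsection{Estimation of treatment effects}

The least squares estimator of CLW is
\begin{equation}\label{tauhat}
\widehat\tau=\widehat W\big((I-\widehat B)Y_{T+s}-\widehat a\big)_{s=1}^S,\qquad \widehat\gamma=L\widehat\tau .
\end{equation}

\begin{assumption}\label{a2}
(a) The sequence $\{u_t\}_{t\ge1}$ is strictly stationary, with $E[u_t]=0$.

(b) Each of $\Vert\widehat a-a\Vert$, $\Vert\widehat B-B\Vert_F$, and $\Vert(\widehat B-B)Y_{T+s}(0)\Vert$, $s=1,\dots,S$, is $o_p(1)$.
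\end{assumption}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, $\widehat\gamma=\gamma+LV_T+o_p(1)$, where $V_T=WU_T$ has mean zero.
\end{theorem}

This is the estimation theorem of CLW. Its proof is essentially theirs and is included for completeness.

\subsection{Inference}

Fix $\alpha\in(0,1)$, a matrix $C$, and a vector $d$. The statistic for $H_0:C\tau=d$ is
\[
\widehat P=\Vert C\widehat\tau-d\Vert^2 .
\]
Let $x_t=(1,Y_t')'$, and let $\widehat\theta^{(1)},\dots,\widehat\theta^{(T)}$ be estimators of $\theta_0$. They may all equal $\widehat\theta$, or they may leave out observations near $t$. With $n=T-S$, the placebo statistics are
\[
\widehat P_t=\Vert C\widehat W\widehat U_t\Vert^2,\qquad
\widehat U_t=\big(Y_{t+s}-\widehat\theta^{(t)}x_{t+s}\big)_{s=1}^S,\qquad t=1,\dots,n .
\]
The test rejects when $\widehat P>\widehat q_{1-\alpha}$, where
\[
\widehat F(z)=\frac1n\sum_{t=1}^{n}\ind\{\widehat P_t\le z\},\qquad
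\widehat q_{1-\alpha}=\inf\{z:\widehat F(z)\ge1-\alpha\}.
\]
The infeasible counterpart of $\widehat P_t$ is $P_t=\Vert CWU_t\Vert^2$. Let $F$ be the distribution function of $P_1$, which is $P_1(\theta_0)$ in the notation of CLW. Its lower and upper $(1-\alpha)$-quantiles are
\[
q=\inf\{z:F(z)\ge1-\alpha\},\qquad \bar q=\inf\{z:F(z)>1-\alpha\}.
\]

\begin{assumption}\label{a3}
(a) The sequence $\{u_t\}_{t\ge1}$ is ergodic, and $E\Vert u_t\Vert^2<\infty$.

(b) For some nonrandom positive definite matrices $D_T$, $\max_{t\le T+S}\Vert D_T^{-1}x_t\Vert=O_p(1)$.

(c) Both $\Vert(\widehat\theta-\theta_0)D_T\Vert_F$ and $\max_{t\le T}\Vert(\widehat\theta^{(t)}-\theta_0)D_T\Vert_F$ are $o_p(1)$.

(d) At the point $q$, the function $F$ is continuous and increasing.
\end{assumption}

Here ``increasing'' means that $F(z)>F(q)$ for all $z>q$, which is how CLW use it in Step 3 of their proof. The corresponding inequality to the left of $q$ is automatic.

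\begin{theorem}\label{t2}
Let $H_0$ and Assumptions \ref{a1} and \ref{a2} hold.

(i) Under Assumption \ref{a3}, $\Pr(\widehat P>\widehat q_{1-\alpha})\to\alpha$.

(ii) More generally, if $\{u_t\}$ is ergodic and Assumption \ref{a3}(b) and (c) hold, then
\begin{equation}\label{bounds}
\Pr(P_1>\bar q)\le\liminf_{T\to\infty}\Pr(\widehat P>\widehat q_{1-\alpha})
\le\limsup_{T\to\infty}\Pr(\widehat P>\widehat q_{1-\alpha})\le\Pr(P_1\ge q).
\end{equation}
Both outer terms equal $\alpha$ if $F$ is continuous at $q$ and at $\bar q$.
\end{theorem}

Part (i) is the main theorem of CLW. Part (ii) is what the proof delivers with no extra work. It shows that the second moment is not needed, and that $F$ need not be increasing at $q$ if it is continuous everywhere.

\subsection{Comparison with existing proofs}

The proof in CLW constructs three sequences of events with tuned tolerances, a smooth kernel, and a bandwidth. It bounds two double sums of quadratic forms, takes expectations of the bounds, and splits $\widehat F-F$ into four terms. Step 1 in Appendix \ref{proofs}, followed by one average, replaces all of this. Only indicators are averaged, which is why moments of $u_t$ play no part.

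The proof in \citet{CWZ2018} evaluates $\widehat F$ at the random test statistic. It therefore controls $\widehat F-F$ uniformly, which is where the density bound and the uniform law of large numbers enter. Its mean squared error condition must then be checked in each model. The proof below evaluates $\widehat F$ at two constants and starts directly from the assumptions of CLW. In exchange, it gives no rate of convergence.

\section{Conclusion}

The size theorem of CLW follows from the calculation behind their estimation theorem, applied at a least favorable date, together with the ergodic theorem. The argument uses the estimated weights only through Assumptions \ref{a2} and \ref{a3}. It therefore applies without change to any other estimator of $(a,B)$ for which Assumptions \ref{a1}--\ref{a3} hold.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results}\label{proofs}

The ergodic theorem \citep{Birkhoff1931} is used in the following form. If $\{u_t\}$ is strictly stationary and ergodic and $G\subset\mathbb{R}^{NS}$ is a Borel set, then $n^{-1}\sum_{t=1}^n\ind\{U_t\in G\}\to\Pr(U_1\in G)$ almost surely.

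By Assumptions \ref{a1} and \ref{a2}(b) and the continuity of matrix inversion, the inverse in $\widehat W$ exists with probability tending to one, and $\widehat W\pto W$. Let $t=t(T)$ be any nonrandom sequence of dates. By stationarity $U_t$ has the distribution of $U_1$, so $U_t=O_p(1)$. Hence, whenever $\widehat U_t-U_t=o_p(1)$,
\begin{equation}\label{onedate}
\widehat W\widehat U_t-WU_t=\widehat W(\widehat U_t-U_t)+(\widehat W-W)U_t=o_p(1).
\end{equation}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{t1}]
Extend the notation to the date $T$ by setting $\widehat U_T=\big((I-\widehat B)Y_{T+s}(0)-\widehat a\big)_{s=1}^S$. Substituting $Y_{T+s}=Y_{T+s}(0)+A_s\tau$ into \eqref{tauhat} gives
\begin{equation}\label{identity}
\widehat\tau=\tau+\widehat W\widehat U_T
\end{equation}
whenever the inverse in $\widehat W$ exists. Block $s$ of $\widehat U_T-U_T$ is $(B-\widehat B)Y_{T+s}(0)+a-\widehat a$, which is $o_p(1)$ by Assumption \ref{a2}(b). So \eqref{onedate} gives $\widehat\tau=\tau+WU_T+o_p(1)$. Multiply by $L$, and note that $E[U_T]=0$.
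\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{t2}]
Work under the hypotheses of part (ii). Put $\widehat P_T=\Vert C\widehat W\widehat U_T\Vert^2$. By \eqref{identity} and $H_0$, $\widehat P=\widehat P_T$ with probability tending to one. Let $\mathcal T=\{1,\dots,n\}\cup\{T\}$.

\medskip
\noindent\underline{Step 1} The claim is that, at every continuity point $z$ of $F$,
\begin{equation}\label{cross}
\pi_T(z):=\max_{t\in\mathcal T}\Pr\big(\ind\{\widehat P_t\le z\}\ne\ind\{P_t\le z\}\big)\to0 .
\end{equation}
For $t\le n$ the window is untreated, so block $s$ of $\widehat U_t-U_t$ is $(\theta_0-\widehat\theta^{(t)})D_T\cdot D_T^{-1}x_{t+s}$. Assumption \ref{a3}(b) and (c), together with the previous proof for $t=T$, therefore give $\max_{t\in\mathcal T}\Vert\widehat U_t-U_t\Vert=o_p(1)$.

Let $t=t(T)$ attain the maximum in \eqref{cross}. This date maximizes a probability, so it is nonrandom. By \eqref{onedate} and $U_t=O_p(1)$,
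\[
\widehat P_t=\Vert CWU_t+o_p(1)\Vert^2=P_t+o_p(1).
\]
The two indicators can differ only if $|P_t-z|\le|\widehat P_t-P_t|$. Since $P_t$ has the distribution of $P_1$, for every $\varepsilon>0$,
\[
\pi_T(z)\le\Pr(|\widehat P_t-P_t|>\varepsilon)+\Pr(|P_1-z|\le\varepsilon).
\]
Letting $T\to\infty$ and then $\varepsilon\downarrow0$ proves \eqref{cross}.

\medskip
\noindent\underline{Step 2} By the definition of $\pi_T(z)$,
\[
E\Big|\widehat F(z)-\frac1n\sum_{t=1}^n\ind\{P_t\le z\}\Big|\le\pi_T(z),\qquad
\big|\Pr(\widehat P_T\le z)-F(z)\big|\le\pi_T(z).
\]
So Step 1 and the ergodic theorem give, at every continuity point $z$,
\begin{equation}\label{limits}
\widehat F(z)\pto F(z),\qquad \Pr(\widehat P>z)\to1-F(z).
\end{equation}
Take continuity points $z_1<q$ and $z_2>\bar q$. Then $F(z_1)<1-\alpha<F(z_2)$. With probability tending to one, $\widehat F$ satisfies the same inequalities, and then $z_1\le\widehat q_{1-\alpha}\le z_2$. On that event, $\widehat P>z_2$ implies rejection, and rejection implies $\widehat P>z_1$. By \eqref{limits},
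\[
1-F(z_2)\le\liminf_{T\to\infty}\Pr(\widehat P>\widehat q_{1-\alpha})
\le\limsup_{T\to\infty}\Pr(\widehat P>\widehat q_{1-\alpha})\le1-F(z_1).
\]
Continuity points are dense, so letting $z_1\uparrow q$ and $z_2\downarrow\bar q$ along them yields \eqref{bounds}.

For each of the points $q$ and $\bar q$, $F$ is at most $1-\alpha$ to its left and at least $1-\alpha$ to its right. If $F$ is continuous at both, then $F(q)=F(\bar q)=1-\alpha$ and both outer terms in \eqref{bounds} equal $\alpha$. This proves (ii). Under Assumption \ref{a3}(d), $\bar q=q$ and $F$ is continuous there, which proves (i).
\end{proof}

\section{The Quantile Condition}\label{example}

The following example shows that continuity at $q$ alone does not give a limiting rejection probability of $\alpha$. Some condition to the right of $q$, as in Theorem \ref{t2}, is therefore needed.

Take $N=2$, $S=K=1$, $A_1=(1,0)'$, $C=1$, $\tau=d=0$, and $\widehat\theta^{(t)}=\widehat\theta$. Let $Y_t(0)=(e_t,0)'$ with $e_t$ i.i.d. With probability $1-\alpha$, $e_t$ is uniform on $[-1,1]$, and it equals each of $2$ and $-2$ with probability $\alpha/2$. Write $\bar e=T^{-1}\sum_{t=1}^Te_t$.

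The constraints force each unit to put weight one on the other. Hence $\widehat B=B$, $\widehat a=(\bar e,-\bar e)'$, $a=0$, $u_t=(e_t,-e_t)'$, and $\widehat W=W=(1/2,-1/2)$. Assumptions \ref{a1}, \ref{a2}, and \ref{a3}(a)--(c) hold with $D_T=I$, and
\[
P_t=e_{t+1}^2,\qquad \widehat P_t=(e_{t+1}-\bar e)^2,\qquad \widehat P=(e_{T+1}-\bar e)^2 .
\]
Thus $F$ is continuous at $q=1$ and jumps at $\bar q=4$.

Let $E_T$ be the event that fewer than $(1-\alpha)n$ of $e_2,\dots,e_T$ lie in $[-1,1]$. By the central limit theorem, $\Pr(E_T)\to1/2$. Every date with $|e_{t+1}|=2$ has $\widehat P_t\ge(2-|\bar e|)^2$, so $\widehat q_{1-\alpha}\ge(2-|\bar e|)^2$ on $E_T$. Let $G_T=E_T\cap\{e_{T+1}=2\,\mathrm{sgn}(\bar e)\}$, where $\mathrm{sgn}(0)=1$. By independence, $\Pr(G_T)\to\alpha/4$. On $G_T$ the statistic equals $(2-|\bar e|)^2$, so the test does not reject.

Fix $z<1$. With probability tending to one, $\widehat q_{1-\alpha}\ge z$ by Step 2, and $(2-|\bar e|)^2>z$ because $\bar e\pto0$. In that case rejection and $G_T$, which are disjoint events, each imply $\widehat P>z$. By \eqref{limits},
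\[
\limsup_{T\to\infty}\Pr(\widehat P>\widehat q_{1-\alpha})\le1-F(z)-\alpha/4 .
\]
As $z\uparrow1$, the right side tends to $3\alpha/4<\alpha$.

\end{document}
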